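\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ftmin}{\textsc{FT-Min}}

\title{A Polynomial Lower Bound for Short-Circuit Faults and\\ Approximate Minimum Selection by Unreliable Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study circuits in which a faulty gate outputs one of its inputs. In 1994, Kleitman, Leighton and Ma asked how many gates are needed to compute the AND of two bits despite $f$ such faults. They proved bounds of $\Omega(f\log f/\log\log f)$ and $O(f^{\log_2 3})$. We rule out near-linear size: every function that depends on at least two variables requires $(f+1)^{6/5}/10$ gates, whatever their type and fan-in.

We then show that this problem governs \emph{approximate minimum selection} by circuits of min/max gates that fail independently with a constant probability $p\in(0,\frac12)$. Let $\gamma\in[\frac65,\log_2 3]$ be the optimal exponent for the AND problem with fan-in two. For $k\le \frac n2$ and $q\le\frac18$, the smallest circuit that returns one of the $k$ smallest of $n$ elements with probability $1-q$ has size $\Theta(\frac nk\log\frac1q)+(\log\frac1q)^{\gamma+o(1)}$, where the wiring may be random. If a gate can repeat its comparison and take a fault-free majority, and $q\ge2^{-n}$, the optimal number of comparisons is $\Theta(\frac nk\log\frac1q+\log\frac1q\log\log\frac1q)$. The exact value of $\gamma$ remains open.
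\end{abstract}

\section{Introduction}

An algorithm that tolerates faults usually has a part that never fails. Its comparisons may be wrong, but the counters that record their outcomes and the logic that chooses the next comparison are trusted. When the faults come from the hardware, this assumption is hard to justify. It is then natural to ask: \emph{what does fault tolerance cost when the unreliable operation is the only one available?}

Approximate minimum selection is a good test case. In this problem, denoted $\ftmin(k)$, one must return one of the $k$ smallest of $n$ elements with probability at least $1-q$, using comparisons that err with constant probability. Leucci and Liu~\cite{LL} showed that $O(\frac nk\log\frac1q)$ comparisons suffice in expectation, which is also the cost of random sampling without errors. For the worst case they gave a knockout tournament that uses $O(\log\frac1q\log\log\frac1q)$ additional comparisons. The schedule of this tournament is fixed in advance, so the only trusted work in it is counting the votes of each match.

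We show that this counting cannot be removed cheaply. Without it, the additional term becomes a power of $\log\frac1q$ with exponent at least $\frac65$. The obstacle is already present in a single match between two elements, where it amounts to a question on fault-tolerant circuits posed by Kleitman, Leighton and Ma~\cite{KLM}. Our main theorem is a lower bound for their problem. We describe the models first.

\subsection{The Fault Models}

A \emph{circuit} is a finite directed acyclic graph with a designated output node. Each \emph{gate} reads one or more nodes, called its \emph{children}. The other nodes are \emph{inputs}, and each of them carries a variable, a negated variable or a constant. Fan-out is unrestricted and wires do not fail. The \emph{size} of a circuit is its number of gates. In the \emph{short-circuit} model~\cite{KLM}, a gate may compute any function of its children, and a faulty gate instead copies a child chosen by an adversary.

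For selection we use \emph{min/max circuits}. The inputs carry $n$ distinct elements of a linear order. Each gate has two children, possibly equal, and should forward either the smaller or the larger of their elements, according to its label. Each gate is faulty independently with a fixed probability $p\in(0,\frac12)$, and then forwards the other element. The circuit may be drawn at random, independently of the input. In that case its size is the maximum over all draws.

A \emph{bracket} is a min/max circuit in which each gate $v$ has an odd \emph{weight} $w_v$. The gate performs $w_v$ comparisons, each wrong independently with probability $p$, and follows their majority. The \emph{cost} of a bracket is $\sum_v w_v$. Brackets include knockout tournaments, as well as fixed schedules in which an element advances to several matches. A min/max circuit is a bracket with unit weights.

Logarithms are binary unless written $\ln$, and hidden constants may depend on $p$.

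\subsection{Our Contributions}

Kleitman, Leighton and Ma proved that tolerating $f$ short-circuit faults requires $\Omega(f\log f/\log\log f)$ gates. They also showed that any circuit $C$ can be made tolerant with $O(f|C|+f^{\log3})$ gates, and they named the size needed for the AND of two bits as a central open question~\cite{KLM}. We know of no published improvement of either bound for this function. We prove that the size cannot be $f^{1+o(1)}$.

\begin{theorem}\label{thm:main}
Suppose that a circuit computes a function that depends on at least two variables, and remains correct whenever at most $f$ gates are short-circuited. Then it has at least $(f+1)^{6/5}/10$ gates. The gates may be of any type and fan-in.
\end{theorem}

Let $F(t)$ be the least number of fan-in-two AND gates that compute the AND of two bits despite fewer than $t$ faults, and let
\[
\gamma=\inf_{t\ge2}\frac{\log F(t)}{\log t}.
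\]
We will see that $F(t)=t^{\gamma+o(1)}$ and that $\frac65\le\gamma\le\log3<1.585$. We do not determine $\gamma$. We do show that it is the exponent of approximate minimum selection as well.

\begin{theorem}\label{thm:circuits}
Let $1\le k\le\frac n2$, $0<q\le\frac18$ and $L=\log\frac1q$. Every min/max circuit that solves $\ftmin(k)$ with probability at least $1-q$ has size $\Omega(\frac nkL+L^{\gamma})$, and hence $\Omega(\frac nkL+L^{6/5})$. Size $O(\frac nkL+L^{\beta})$ suffices for every fixed $\beta>\gamma$, and for $\beta=\log3$.
\end{theorem}

For example, let $k=\frac n2$ and $q=\frac1n$. Without faults, a circuit with $O(\log n)$ gates solves the problem. With faults, an adaptive algorithm still needs only $O(\log n)$ expected comparisons~\cite{LL}, whereas every min/max circuit needs $\Omega(\log^{6/5}n)$ gates.

For brackets we obtain a tight bound. It shows that the worst-case bound of~\cite{LL} is optimal among fixed schedules of this kind.

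\begin{theorem}\label{thm:brackets}
Let $1\le k\le\frac n2$, $2^{-n}\le q\le\frac18$ and $L=\log\frac1q$. The least cost of a bracket that solves $\ftmin(k)$ with probability at least $1-q$ is $\Theta(\frac nkL+L\log L)$.
\end{theorem}

To prove Theorem~\ref{thm:main}, we define the distance from a node $v$ to a node $z$ by counting the faults that isolate $v$ from everything except $z$. A ball in this distance is itself a fault-tolerant circuit, so induction bounds its size from below. If the whole circuit is too small, then some sphere around the output is followed by a sparse region. Large disjoint balls do not fit there, so we can merge the nodes of the sphere one at a time using few faults. We end at a single node, having used fewer faults than its distance from the output. This is a contradiction.

Growing balls until they touch is a standard tool for Steiner trees~\cite{AKR,GW}, and our choice of the sphere resembles region growing~\cite{LR}. The upper bounds combine the tournament of~\cite{LL} with recursive constructions in the manner of~\cite{KLM}.

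\subsection{Other Related Works}

Feige et al.~\cite{FRPU} gave tight bounds for exact selection and sorting with independent comparison errors. Huang, Liu and Rutschmann~\cite{HLR} extended approximate selection to arbitrary ranks. Their worst-case algorithm uses the biased-coin procedure of Grossman and Moshkovitz~\cite{GM}, whose $O(\log\frac1q(\log\log\frac1q)^2)$ bound was proved optimal for the coin problem by Gong and Sellke~\cite{GS}. All of these algorithms have a fault-free control.

Later work on short-circuit faults allows a constant fraction of the gates on every path to fail. Kalai, Lewko and Rao~\cite{KLR} and Braverman et al.~\cite{BEGY} constructed resilient formulas in this setting, and Efremenko et al.~\cite{EHK} treated general circuits.

Fault-tolerant sorting networks were studied by Yao and Yao~\cite{YY}, Assaf and Upfal~\cite{AU}, and Leighton, Ma and Plaxton~\cite{LMP}. Their comparators have two outputs that fail jointly. Our gates have one output each, and we make no claim about those networks.

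\subsection{Paper Organization}

Section~\ref{sec:prelim} introduces the distance and its basic properties. Section~\ref{sec:lower} proves Theorem~\ref{thm:main}. Section~\ref{sec:reduction} derives the lower bounds for $\ftmin(k)$, and Section~\ref{sec:upper} gives the corresponding constructions.

\section{Preliminaries}\label{sec:prelim}

The following notions depend only on the graph of a circuit. An \emph{attack from $v$ to $z$} is a set $U$ of nodes, containing $v$ and $z$, in which every node other than $z$ is a gate with a child in $U$. A gate of $U\setminus\{z\}$ is \emph{costly} if it also has a child outside $U$. The \emph{cost} of the attack is its number of costly gates.

Let $\delta(v,z)$ be the least cost of an attack from $v$ to $z$, or $\infty$ if there is none. The \emph{strength} of $v$ is the minimum of $\delta(v,x)$ over all inputs $x$. For real $r\ge0$ we write
\[
B(v,r)=\{z:\delta(v,z)<r\}.
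\]

\begin{lemma}\label{lem:basic}
The following hold in every circuit.
\begin{enumerate}
\item[(a)] $\delta(v,v)=0$, and $\delta(v,u)\le1$ for every child $u$ of $v$.
\item[(b)] $\delta(v,y)\le\delta(v,z)+\delta(z,y)$.
\item[(c)] If each costly gate of an attack $U$ from $v$ to $z$ copies a fixed child in $U$, then the value of $v$ is a function of the value of $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use the attacks $\{v\}$ and $\{v,u\}$.

For (b), let $U_1$ be an attack from $v$ to $z$ and $U_2$ an attack from $z$ to $y$. Every node of $U_1\cup U_2$ other than $y$ lies in $U_1\setminus\{z\}$ or in $U_2\setminus\{y\}$. It has a child in the corresponding attack, and it is costly in the union only if it is costly in that attack.

For (c), each gate of $U\setminus\{z\}$ either copies a node of $U$ or has all its children in $U$. The claim follows by induction in topological order.
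\end{proof}

Note that $\delta$ is not symmetric. Next we express $F$ in terms of strength.

\begin{lemma}\label{lem:F}
$F(t)$ is the least size of a fan-in-two circuit with two inputs whose output has strength at least $t$. With all gates labelled min, such a circuit returns the smaller input whenever fewer than $t$ gates are faulty. Moreover, $\gamma\le\log3$, $F(t)\ge t^\gamma$, and $F(t)=O(t^\beta)$ for every fixed $\beta>\gamma$.
\end{lemma}
\begin{proof}
On two distinct values, min is the same as AND. If a circuit of min gates returns the larger input $y$, then the nodes carrying $y$ form an attack, and all its costly gates are faulty. Conversely, given an attack to an input, place the larger value there and let every costly gate copy its child in the attack. The output is then wrong. This proves the first two claims.

Replace each gate of an optimal circuit for $F(a)$ by a copy of an optimal circuit for $F(b)$. A copy always returns one of its two inputs, and returns the wrong one only if it contains at least $b$ faults. Hence $F(ab)\le F(a)F(b)$. The circuit $\min(\min(x,y),\min(x,y))$ shows that $F(2)\le3$, so $\gamma\le\log3$. The bound $F(t)\ge t^\gamma$ holds by the definition of $\gamma$. Finally, for $\beta>\gamma$ choose $a\ge2$ with $F(a)\le a^\beta$. Since $F$ is nondecreasing, $F(t)\le F(a)^{\lceil\log_at\rceil}=O(t^\beta)$.
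\end{proof}

\section{Lower Bound}\label{sec:lower}

This section proves the following statement about graphs, from which Theorem~\ref{thm:main} will follow.

\begin{theorem}\label{thm:strength}
For every positive integer $R$, a circuit that contains a node of strength at least $R$ has at least $R^{6/5}/10$ gates.
\end{theorem}

We use induction on $R$. A path from a node to an input is an attack, so the circuit has at least $R$ gates. This settles the case $R\le10^5$.

From now on let $R>10^5$ and assume the theorem for all smaller values. Suppose that a circuit with fewer than $R^{6/5}/10$ gates has a node $s$ of strength at least $R$. Define
\[
h(z)=\delta(s,z),\qquad M(r)=|B(s,r)|,\qquad \sigma=\frac{R^{1/5}}8 .
\]
Every node with $h(z)<R$ is a gate, and so $M(R)<0.8\,\sigma R$.

\begin{lemma}\label{lem:ball}
If $0\le r\le R-1$ and $h(a)+r\le R$, then $|B(a,r)|\ge r^{6/5}/10$.
\end{lemma}
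\begin{proof}
Assume $r>0$. By Lemma~\ref{lem:basic}(b), every node of $B(a,r)$ has $h<R$ and is therefore a gate. Form a new circuit from these gates, with their children outside $B(a,r)$ as inputs. An attack from $a$ to one of these inputs is an attack of the same cost in the original circuit. Thus $a$ has strength at least $\lceil r\rceil$ in the new circuit. Since $\lceil r\rceil\le R-1$, the induction hypothesis applies.
\end{proof}

We now find a radius beyond which $M$ grows slowly at every scale.

\begin{lemma}\label{lem:radius}
There is an integer $\rho$ with $0.53R\le\rho<0.96R$ such that
\begin{align}
M(\rho+t)-M(\rho)&\le\sigma\lceil t\rceil\qquad\text{for all real }0<t\le R-\rho,\label{eq:slow}\\
M(R)-M(\rho)&<\sigma\,(0.96R-\rho).\label{eq:rest}
\end{align}
\end{lemma}
\begin{proof}
Let $\rho_0=\lceil0.53R\rceil$, and let $\rho$ maximize $M(i)-\sigma i$ over the integers $i\in[\rho_0,R]$. Finite distances are integers, so $M(\rho+t)=M(\rho+\lceil t\rceil)$, and maximality gives~\eqref{eq:slow}.

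Since $0.53^{6/5}>0.466$, Lemma~\ref{lem:ball} gives $M(\rho_0)\ge0.466\cdot0.8\,\sigma R=0.3728\,\sigma R$. By maximality, $M(\rho)\ge M(\rho_0)+\sigma(\rho-\rho_0)$. Therefore
\[
M(R)-M(\rho)<\sigma\,(0.4272R+\rho_0-\rho)\le\sigma\,(0.9572R+1-\rho),
\]
which implies~\eqref{eq:rest}. The left side is nonnegative, so $\rho<0.96R$.
\end{proof}

Fix this $\rho$. We are going to merge the nodes at distance exactly $\rho$ from $s$. When $j$ nodes remain, we look for the next merge at distance less than $\rho+t_j$ from $s$, where
\[
t_j=\frac{28R}{(j-1)j(j+1)(j+2)(j+3)}\qquad(j\ge2).
\]
These numbers telescope:
\[
T_j:=\sum_{i>j}t_i=\frac{7R}{j(j+1)(j+2)(j+3)}\qquad(j\ge1).
\]
In particular $T_j=\frac{j-1}4\,t_j$ for $j\ge2$, and $T_1+t_2=0.525R$. The next lemma guarantees that the search succeeds.

\begin{lemma}\label{lem:meet}
Let $2\le j\le\sigma$ and $t=\min\{t_j,R-\rho\}$. Let $a_1,\dots,a_j$ be nodes, not necessarily distinct, and let $d_1,\dots,d_j\in[0,t]$ satisfy $h(a_i)\le\rho+d_i$ and $\sum_id_i\le T_j$. Then one of the $j$ balls $B(a_i,t-d_i)$ meets $B(s,\rho)$, or two of them meet each other.
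\end{lemma}
\begin{proof}
Suppose not. By the triangle inequality, the balls are disjoint subsets of $B(s,\rho+t)\setminus B(s,\rho)$. Their average radius is at least $t-T_j/j$. This is positive, because $T_j/j<t_j/4$ and $T_j/j\le\frac7{240}R<0.03R<R-\rho$. Lemma~\ref{lem:ball} applies to each ball, so by convexity
\begin{equation}\label{eq:pack}
\frac j{10}\Bigl(t-\frac{T_j}j\Bigr)^{6/5}\le M(\rho+t)-M(\rho).
\end{equation}

Suppose first that $t=t_j$. Each factor in the denominator of $t_j$ is at most $2.5j\le2.5\sigma$, so $t_j\ge28\cdot3.2^5>1000$. By~\eqref{eq:slow}, the right side of~\eqref{eq:pack} is at most $1.001\,\sigma t_j$. Also $t_j-T_j/j=\frac{3j+1}{4j}\,t_j$. Substituting and taking fifth powers, we get
\[
j^5\cdot\frac{t_j}R\cdot\Bigl(\frac{3j+1}{4j}\Bigr)^6\le(1.25\cdot1.001)^5<3.07,
\]
and hence
\[
g(j):=\frac{(3j+1)^6}{(j-1)\,j^2\,(j+1)(j+2)(j+3)}<\frac{3.07\cdot4^6}{28}<450 .
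\]
However, $g(2)>490$, $g(3)>462$, $g(4)>478$ and $g(5)>499$. For $j\ge6$, the AM--GM inequality bounds the denominator by $(j+\frac56)^6$, so
\[
g(j)\ge\Bigl(\frac{3j+1}{j+5/6}\Bigr)^6\ge\Bigl(\frac{114}{41}\Bigr)^6>460 .
\]
This is a contradiction.

Suppose now that $t=R-\rho$, and put $y=t/R-0.03>0$. The left side of~\eqref{eq:pack} is at least $\frac15(yR)^{6/5}$. By~\eqref{eq:rest}, the right side is less than $\frac18R^{6/5}(y-0.01)$. Hence
\[
y-1.6\,y^{6/5}>0.01 .
\]
The function on the left is concave and has its maximum at $y=(25/48)^5$. Its value there is $\frac16(25/48)^5<0.007$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strength}]
We maintain a set $U\supseteq B(s,\rho+1)$ and a list $a_1,\dots,a_j$ of nodes of $U$, with repetitions allowed. Each entry has a label $d_i\ge0$. Let $D=\sum_id_i$, and let $c$ be the number of unlisted nodes of $U$ that have a child outside $U$. The invariants are:
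\begin{enumerate}
\item[(i)] every unlisted node of $U$ is a gate with a child in $U$;
\item[(ii)] $\rho\le h(a_i)\le\rho+d_i$ and $d_i\le\min\{t_{j+1},R-\rho\}$ for all $i$;
\item[(iii)] $D\le T_j$ and $c\le T_j+D$.
\end{enumerate}

Initially $U=B(s,\rho+1)$, and the list consists of the nodes with $h=\rho$, all labelled $0$. The list is nonempty, because $h$ increases by at most one at each step of a path from $s$ to an input. By~\eqref{eq:slow} it has at most $\sigma$ entries. The nodes of $B(s,\rho)$ are gates with all their children in $U$. So $c=D=0$ and the invariants hold.

While $j\ge2$, put $t=\min\{t_j,R-\rho\}$ and apply Lemma~\ref{lem:meet}. There are two cases.
\begin{itemize}
\item Some ball $B(a_i,t-d_i)$ contains a node $z\in B(s,\rho)$. Add a cheapest attack from $a_i$ to $z$ to $U$, and delete the entry $a_i$. All children of $z$ are already in $U$, so $c$ increases by at most $t-d_i$. The sum $D$ decreases by $d_i$.
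\item Otherwise, the balls of two entries $a_i$ and $a_l$ share a node $z$, and $\rho\le h(z)<\rho+t$. Add cheapest attacks from $a_i$ to $z$ and from $a_l$ to $z$ to $U$. Replace the two entries by one entry $z$ with label $t$. Then $c$ increases by at most $2t-d_i-d_l$, and $D$ changes by $t-d_i-d_l$.
\end{itemize}
In both cases the list now has $j-1$ entries. Every node of an added attack other than $z$ has a child in $U$, and $z$ is either listed or in $B(s,\rho)$. So (i) is preserved, and (ii) holds because $t_{j+1}\le t_j$. Each of $D$ and $c-D$ increases by at most $t\le T_{j-1}-T_j$, so (iii) is preserved too.

When a single entry $a_1$ remains, (i) says that $U$ is an attack from $s$ to $a_1$. Its cost is $c$. By (ii) and (iii),
\[
0.53R\le\rho\le\delta(s,a_1)\le c\le T_1+t_2=0.525R .
\]
This contradiction completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
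If the output had strength at most $f$, then by Lemma~\ref{lem:basic}(c) some set of at most $f$ faults would make it a function of a single input node. This is impossible, because the function depends on two variables. So Theorem~\ref{thm:strength} applies with $R=f+1$.
\end{proof}

In particular $F(t)\ge t^{6/5}/10$. Together with Lemma~\ref{lem:F}, this gives $\gamma\ge\frac65$.

\section{Reduction}\label{sec:reduction}

We now prove the lower bounds of Theorems~\ref{thm:circuits} and~\ref{thm:brackets}. The main step turns a circuit for $\ftmin(k)$ into a fault-tolerant circuit for the AND of two bits. Call an element \emph{large} if it is not among the $k$ smallest.

Let $k\le\frac n2$, $q\le\frac18$ and $L=\log\frac1q$. Consider a random bracket of cost at most $S$ that fails with probability at most $q$ on every input. By averaging, some fixed bracket of cost at most $S$ fails with probability at most $q$ when the input is in uniformly random order. We work with this bracket throughout the section.

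The first bound uses a change-of-measure argument as in~\cite{FRPU,LL}. We include it for completeness.

\begin{lemma}\label{lem:sampling}
$S=\Omega(\frac nkL)$.
\end{lemma}
\begin{proof}
Choose a uniform order $\pi$ of the input positions and an independent uniform set $K$ of $k$ positions. Obtain $\pi'$ by making $K$ the $k$ smallest, keeping the order inside $K$ and outside $K$. Then $\pi'$ is also uniform.

A \emph{run} $\omega$ specifies which child each gate forwards; ties between copies of an element are broken by a fixed rule. The run determines the returned position $x(\omega)$ and the two positions compared at each gate. Let $N(\omega,K)$ be the total weight of the gates that compare a position in $K$. A gate of weight $w$ makes either choice with probability at least $p^w$, and the gates that avoid $K$ behave alike under $\pi$ and $\pi'$. Hence $\Pr_{\pi'}(\omega)\ge p^{N(\omega,K)}\Pr_\pi(\omega)$.

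For fixed $\omega$, the mean of $N(\omega,K)$ is at most $2Sk/n$, and $\Pr(x(\omega)\in K)\le\frac12$. By Markov's inequality, with probability at least $\frac14$ we have both $N(\omega,K)\le8Sk/n$ and $x(\omega)\notin K$. In that case $\omega$ fails under $\pi'$. Summing over $\omega$ gives $q\ge\frac14p^{8Sk/n}$, and the claim follows since $L\ge3$.
\end{proof}

The other bounds use attacks that may end at several inputs. A \emph{threat to $v$} is a set $U\ni v$ in which every gate has a child in $U$. Let $a(U)$ be the number of inputs in $U$, and let $b(U)$ be the total weight of the gates of $U$ with a child outside $U$. The \emph{price} of $U$ is $a(U)+b(U)$. Put
\[
m=\Bigl\lceil\frac n2\Bigr\rceil,\qquad \tau=\Bigl\lceil\frac L{\log(4/p)}\Bigr\rceil-1,
\]
so that $m\le n-k$ and $(p/4)^\tau>q$. If $L$ is bounded by a constant, Lemma~\ref{lem:sampling} already implies both theorems' lower bounds. We may therefore assume that $\tau\ge2$.

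\begin{lemma}\label{lem:threat}
No threat $U$ to the output has both $a(U)\le\min\{m,\tau\}$ and $b(U)\le\tau$.
\end{lemma}
\begin{proof}
Suppose that $U$ does, and let $a=a(U)$. All inputs of $U$ are large with probability at least $\prod_{i=0}^{a-1}\frac{m-i}{n-i}$. The factors are nonincreasing in $i$, and the product of the first $m$ of them is $1/\binom nm\ge4^{-m}$. So the product of the first $a$ is at least $4^{-a}$.

Given the input, with probability at least $p^{b(U)}$ every gate of $U$ forwards a child in $U$. If both events occur, every node of $U$ carries a large element. The bracket thus fails with probability at least $(p/4)^\tau>q$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:reduce}
If all weights are $1$, then $3S+1\ge F(\tau)$. Hence $S=\Omega(L^\gamma)$.
\end{lemma}
\begin{proof}
We build a circuit with two inputs $x$ and $y$ whose output has strength at least $\tau$.

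If $\tau\le m$, turn each of the at most $2S+1$ inputs in use into a gate with children $x$ and $y$. In an attack to $x$ or to $y$, all new gates that belong to it are costly. Removing the endpoint therefore leaves a threat in the original circuit whose price equals the cost of the attack. By Lemma~\ref{lem:threat}, this price exceeds $\tau$.

If $\tau>m$, identify $m$ of the inputs with $x$ and the others with $y$. An attack to $x$ or to $y$ gives a threat $U$ with $a(U)\le m$ and with $b(U)$ equal to the cost of the attack. By Lemma~\ref{lem:threat}, this cost again exceeds $\tau$.

In both cases the new circuit has at most $3S+1$ gates, and Lemma~\ref{lem:F} applies.
\end{proof}

\begin{lemma}\label{lem:harmonic}
If $q\ge2^{-n}$, then $S=\Omega(L\log L)$ for arbitrary weights.
\end{lemma}
\begin{proof}
Let $P(v)$ be the least price of a threat to $v$. Since $\tau<L/3\le m$, Lemma~\ref{lem:threat} shows that $P>\tau$ at the output. Inputs have $P=1$, and $P(v)\le P(u)+w_v$ for every child $u$ of $v$.

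For $2\le d\le\tau$, let $N_d$ be the set of gates with $P\ge d$ that have a child with $P<d$. A gate $v$ lies in at most $w_v$ of these sets. Take all nodes with $P\ge d$, and add a cheapest threat to each of their children with $P<d$. There are at most $2|N_d|$ such children. The result is a threat to the output in which the nodes with $P\ge d$ contribute nothing to the price. Hence $\tau<2|N_d|(d-1)$, and
\[
S\ge\sum_{d=2}^\tau|N_d|\ge\frac\tau2\sum_{d=2}^\tau\frac1{d-1}\ge\frac\tau2\ln\tau .\qedhere
\]
\end{proof}

Lemmas~\ref{lem:sampling} and~\ref{lem:reduce} give the lower bound of Theorem~\ref{thm:circuits}. Lemmas~\ref{lem:sampling} and~\ref{lem:harmonic} give that of Theorem~\ref{thm:brackets}.

\section{Solving $\ftmin(k)$ with Circuits and Brackets}\label{sec:upper}

It remains to prove the upper bounds. A \emph{$t$-match} is a circuit or bracket on two elements that returns the smaller one with probability at least $1-2^{-t}$. By the Chernoff bound, a single gate of weight $O(t)$ is a $t$-match. For circuits we use the following lemma.

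\begin{lemma}\label{lem:match}
Fix $\beta>\gamma$, or let $\beta=\log3$. For every positive integer $t$ there is a min/max circuit of size $O(t^\beta)$ that is a $t$-match.
\end{lemma}
\begin{proof}
Suppose that a circuit on $x$ and $y$ errs with probability at most $\varepsilon\le\frac12$. Feeding two copies of it into a min gate gives error at most $\varepsilon^2+2p\varepsilon(1-\varepsilon)\le(p+\frac12)\varepsilon$. Starting from one gate and repeating this step, we obtain a circuit $A_0$ of constant size with error at most $\frac16$.

Let $A_{i+1}(x,y)=A_i(A_i(x,y),A_i(x,y))$, using three separate copies. This circuit errs only if at least two copies do, so the error bounds satisfy $\varepsilon_{i+1}\le3\varepsilon_i^2$. Thus $3\varepsilon_i\le2^{-2^i}$, and $A_i$ has size $O(3^i)$. Taking $i=\lceil\log t\rceil$ settles the case $\beta=\log3$.

For $\beta>\gamma$, take the circuit with $F(t)$ min gates from Lemma~\ref{lem:F}. Replace each gate by the smallest $A_i$ whose error bound is at most $1/(2F(t))$. The result errs only if at least $t$ of these copies err. The error bound of a copy holds for all values of its inputs, so this happens with probability at most $\binom{F(t)}t(2F(t))^{-t}\le2^{-t}$. The size is $O(F(t)\log^2(2t))$. This is $O(t^\beta)$, by Lemma~\ref{lem:F} applied with an exponent between $\gamma$ and $\beta$.
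\end{proof}

We place these matches in the two-stage scheme of Leucci and Liu~\cite{LL}. Let $a=\lceil\log\frac{3n}k\rceil$ and $b=\lceil\log L\rceil$. Sample $2^{a+b}$ input positions independently and uniformly, and let them play a knockout tournament. For $1\le i\le a$, round $i$ uses $(i+5)$-matches. For $1\le i\le b$, round $a+i$ uses $(2^{i-1}+2)$-matches.

\begin{lemma}
The winner of the tournament is large with probability at most $q$.
\end{lemma}
\begin{proof}
We show by induction on $i$ that a winner of round $a+i$ is large with probability at most $\eta_i=2^{-2^i}/4$.

A winner of round $a$ comes from a group of at least $3n/k$ samples. All of them are large with probability at most $e^{-3}$. The minimum of the group fails to win with probability at most $\sum_{i\ge1}2^{-i-5}=\frac1{32}$. The sum of these is below $\frac18=\eta_0$.

For $i\ge1$, the two contestants of a match in round $a+i$ are independent, and the match errs with probability at most $\eta_{i-1}$. Its winner is large only if both contestants are large, or one is large and the match errs. This has probability at most $3\eta_{i-1}^2\le\eta_i$. Finally, $\eta_b\le2^{-L}=q$.
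\end{proof}

If a $t$-match costs $\mu(t)$, the whole tournament costs
\[
\sum_{i=1}^a2^{a+b-i}\mu(i+5)+\sum_{i=1}^b2^{b-i}\mu(2^{i-1}+2).
\]
In both models $\mu$ is polynomially bounded, so the first sum is $O(\frac nkL)$. For circuits we have $\mu(t)=O(t^\beta)$ with $\beta>1$, and the second sum is $O(L^\beta)$. For brackets we have $\mu(t)=O(t)$, and the second sum is $O(L\log L)$. This completes the proofs of Theorems~\ref{thm:circuits} and~\ref{thm:brackets}.

\begin{thebibliography}{99}

\bibitem{AKR} Agrawal, A., Klein, P., Ravi, R.: When trees collide: an approximation algorithm for the generalized Steiner problem on networks. SIAM Journal on Computing \textbf{24}(3) (1995)

\bibitem{AU} Assaf, S., Upfal, E.: Fault tolerant sorting networks. SIAM Journal on Discrete Mathematics \textbf{4}(4) (1991)

\bibitem{BEGY} Braverman, M., Efremenko, K., Gelles, R., Yitayew, M.A.: Optimal short-circuit resilient formulas. In: Proceedings of CCC (2019). arXiv:1807.05014

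\bibitem{EHK} Efremenko, K., Haeupler, B., Kalai, Y.T., Kamath, P., Kol, G., Resch, N., Saxena, R.R.: Circuits resilient to short-circuit errors. In: Proceedings of STOC (2022)

\bibitem{FRPU} Feige, U., Raghavan, P., Peleg, D., Upfal, E.: Computing with noisy information. SIAM Journal on Computing \textbf{23}(5), 1001--1018 (1994)

\bibitem{GW} Goemans, M.X., Williamson, D.P.: A general approximation technique for constrained forest problems. SIAM Journal on Computing \textbf{24}(2) (1995)

\bibitem{GS} Gong, X.-Y., Sellke, M.: Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995 (2023)

\bibitem{GM} Grossman, O., Moshkovitz, D.: Amplification and derandomization without slowdown. In: Proceedings of FOCS (2016)

\bibitem{HLR} Huang, S., Liu, C.-H., Rutschmann, D.: Approximate selection with unreliable comparisons in optimal expected time. In: Proceedings of STACS (2023). arXiv:2205.01448

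\bibitem{KLR} Kalai, Y.T., Lewko, A., Rao, A.: Formulas resilient to short-circuit errors. In: Proceedings of FOCS (2012)

\bibitem{KLM} Kleitman, D., Leighton, T., Ma, Y.: On the design of reliable Boolean circuits that contain partially unreliable gates. Journal of Computer and System Sciences \textbf{55}(3) (1997). Preliminary version in FOCS 1994

\bibitem{LMP} Leighton, T., Ma, Y., Plaxton, C.G.: Breaking the $\Theta(n\log^2n)$ barrier for sorting with faults. Journal of Computer and System Sciences \textbf{54}(2) (1997)

\bibitem{LR} Leighton, T., Rao, S.: Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. Journal of the ACM \textbf{46}(6) (1999)

\bibitem{LL} Leucci, S., Liu, C.-H.: Approximate minimum selection with unreliable comparisons in optimal expected time. arXiv:1805.02033 (2018)

\bibitem{YY} Yao, A.C., Yao, F.F.: On fault-tolerant networks for sorting. SIAM Journal on Computing \textbf{14}(1), 120--128 (1985)

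\end{thebibliography}

\end{document}
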